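# The multiplicative RρR algorithm of quantum tomography: convergence for finite data, and failure in dimension three

Claude

*Autonomous unpublished manuscript*

We study the RρR algorithm, the matrix counterpart of the multiplicative iterations for maximum likelihood estimation, with steps that pass an Armijo test. For finitely many outcomes, the backtracking version converges to a maximum likelihood state from every positive definite start. For $2\times2$ matrices and the maximally mixed start, the error is $O(\Omega^{-1}\log\Omega)$ for all data, where $\Omega$ is the sum of the steplengths.

Our main result is that no data-independent bound exists for $3\times3$ matrices. For every fixed steplength in $(0,1]$ and every large $M$ there is a sample of size at most $M$, with specially chosen measurement operators, on which the iteration from the maximally mixed state passes the test and keeps a fixed positive error for $\exp(cM^{1/30})$ steps. With countably many outcomes it can converge to a pure state that does not maximize the likelihood.

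*Key words:* multiplicative iterative algorithms, quantum state tomography, EM algorithm, spurious fixed points, iteration complexity.

*Mathematics Subject Classification:* 65K05, 90C22, 90C25, 81P18.

## 1. Introduction

This paper concerns the minimization problem

$$\text{minimize } l(\rho)=-\sum_i p_i\log\operatorname{tr}(E_i\rho)\quad\text{subject to }\rho\succeq0,\ \operatorname{tr}\rho=1, \tag{1.1}$$

over Hermitian $N\times N$ matrices. The matrices $E_i\succeq0$ describe the outcomes of a quantum measurement, and the $p_i$ are their relative frequencies.

For diagonal matrices, (1.1) is the likelihood problem of emission tomography, Vardi et al. [12]. Eggermont [5] showed that a family of multiplicative algorithms on the orthant converges for the same reasons as the EM algorithm. The objective decreases, and so does, up to a correction, the Kullback-Leibler divergence from a solution. The limit is optimal because a negative component of the gradient there would make a coordinate grow geometrically. For EM the error after $n$ steps from the uniform start is at most $(\log N)/n$, whatever the data, see Zhao [13].

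The customary multiplicative algorithm for the matrix problem is

$$\rho_{n+1}=\frac{T_n\rho_nT_n}{\operatorname{tr}(T_n\rho_nT_n)},\qquad T_n=(1-\omega_n)I+\omega_nR(\rho_n),\qquad R(\rho)=\sum_i\frac{p_iE_i}{\operatorname{tr}(E_i\rho)}. \tag{1.2}$$

The choice $\omega_n=1$ is the RρR algorithm, Hradil et al. [8], and $\omega_n<1$ gives the diluted algorithm of Řeháček et al. [11]. Long steps can cause cycling, which Gonçalves et al. [7] prevent by an Armijo rule. We use the test

$$l(\rho_n)-l(\rho_{n+1})\ge\omega_nV(\rho_n),\qquad V(\rho)=\operatorname{tr}\big((R(\rho)-I)^2\rho\big), \tag{1.3}$$

which asks for half of the decrease predicted to first order.

Oberender [10] observed that the convergence arguments of [7] and [11] leave out singular limits. He exhibited fixed points that do not solve (1.1), and reached such points from singular starts. This leaves open what happens from a positive definite start, and whether the EM bound has an analogue for (1.2). Lin et al. [9] obtained such a bound for a different algorithm, which uses matrix logarithms and exponentials.

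Let $g_n=l(\rho_n)-\min l$. We prove three results.

* For finitely many outcomes, (1.2) with backtracking converges to a solution from every positive definite start (Theorem 3.1).
* For $N=2$ and $\rho_0=I/2$, steps satisfying (1.3) give $g_n=O(\Omega_n^{-1}\log\Omega_n)$ for all data, where $\Omega_n=\omega_0+\dots+\omega_{n-1}$ (Theorem 3.2).
* For $N=3$, $\rho_0=I/3$ and each constant steplength $\omega\in(0,1]$, there is $c>0$ such that for large $M$ some sample of size at most $M$ gives (1.3) and $g_n\ge c$ for all $n\le\exp(cM^{1/30})$. For suitable countable data this holds for all $n$, and $\rho_n$ converges (Theorem 6.3).

The third result is the main one. It shows that for matrices even the last step of the classical argument, from convergence to optimality, can fail.

The iterates in our example approach a pure state at which one small eigenvalue grows slowly and the other decays quickly. An outcome that is almost orthogonal to one iterate changes $R$ substantially at that iterate, even if it is rare, and has little effect elsewhere. Two such outcomes turn the growing direction into the decaying one. Other rare outcomes delay the iteration, so that the time between turns doubles.

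Exchanging expanding and contracting directions is the device of Mañé and Bochi for removing Lyapunov exponents [2]. Geometrically growing delays occur in the nonconvex examples of Du et al. [4]. Here both must be produced by a convex likelihood in a fixed dimension.

## 2. Assumptions

**2.1** There are finitely or countably many outcomes, with $0\ne E_i\succeq0$, $p_i>0$ and $\sum p_i=1$. The $E_i$ have no common null vector. The data are a *sample of size* $M$ if all $Mp_i$ are integers.

**2.2** The start $\rho_0$ is positive definite, and $0<\omega_n\le1$. All iterates are then positive definite. *Backtracking from* $\omega$ takes for $\omega_n$ the largest of $\omega,\omega/2,\omega/4,\dots$ that satisfies (1.3).

Rescaling the $E_i$ changes neither $R$ nor differences of $l$. To define $l$ itself we take $\operatorname{tr}E_i=1$, so that every term of (1.1) is nonnegative. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. Jensen's inequality gives the bound of Glancy et al. [6],

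$$l(\rho)-\min l\le\log\|R(\rho)\|. \tag{2.1}$$

The following lemma will be used to verify (1.3).

LEMMA 2.1. *Let $\rho^+$ be the successor of $\rho\succ0$ with steplength $\omega$. Put $q_i=\operatorname{tr}(E_i\rho)$, $q_i^+=\operatorname{tr}(E_i\rho^+)$ and $\Lambda_i=1+\max\{0,\log(q_i/q_i^+)\}$. Then $l(\rho)-l(\rho^+)=2\omega V-\sum p_i\psi_i$, where $\psi_i=0$ if $E_i$ is a multiple of $I$, and*

$$\psi_i\le4\Lambda_i\,\omega^2V\|E_i\|/q_i, \tag{2.2}$$

$$\psi_i\le2\big(\omega^2V\|E_i\|/q_i\big)^{1/2}\quad\text{if }q_i^+\ge q_i. \tag{2.3}$$

PROOF. Write $\rho=UU^*$ and $Z=\omega(R-I)U$. Then $\langle U,Z\rangle=0$ and $\|Z\|_2^2=\omega^2V$. Let $y_i=\langle E_iU,Z\rangle/q_i$ and $z_i=(\langle E_iZ,Z\rangle/q_i)^{1/2}$. We have $y_i^2\le z_i^2\le\omega^2V\|E_i\|/q_i$, as well as $\sum p_iy_i=\omega V$ and

$$q_i^+/q_i=(1+2y_i+z_i^2)/(1+\omega^2V).$$

Take $\psi_i=2y_i-\log(q_i^+/q_i)$. Then $\psi_i\le2z_i+\Lambda_i-1$. This gives (2.3), and also (2.2) when $z_i\ge\frac12$. When $z_i<\frac12$,

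$$\psi_i\le2y_i-2\log(1+y_i)+\omega^2V\le2z_i^2+\omega^2V,$$

and (2.2) follows because $q_i\le\|E_i\|$. □

## 3. Convergence for finite data and for the qubit

The first proof combines the Łojasiewicz argument of Absil et al. [1] with a growth argument of the kind used by Eggermont [5] and by Chizat and Bach [3].

THEOREM 3.1. *For finitely many outcomes, algorithm (1.2) with backtracking converges to a solution of (1.1) from every $\rho_0\succ0$.*

PROOF. On the level set of $\rho_0$ the $q_i$ are bounded away from zero. By (2.2), $\inf\omega_n>0$.

Let $U_0=\rho_0^{1/2}$ and $U_{n+1}=T_nU_n/\|T_nU_n\|_2$. The function $\phi(U)=l(UU^*/\|U\|_2^2)$ is real analytic near each accumulation point of $\{U_n\}$. We have $\|\nabla\phi(U_n)\|_2=2V(\rho_n)^{1/2}$ and $\|U_{n+1}-U_n\|_2\le\omega_nV(\rho_n)^{1/2}$. With $\phi_n=\phi(U_n)-\lim_k\phi(U_k)$, the test gives

$$\phi_n-\phi_{n+1}\ge\tfrac12\|\nabla\phi(U_n)\|_2\,\|U_{n+1}-U_n\|_2 .$$

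The Łojasiewicz inequality states that near any point $U'$ of analyticity, $\|\nabla\phi\|_2\ge c|\phi-\phi(U')|^{1-\beta}$ for some $c>0$ and $\beta\in(0,1)$. Cover the accumulation points by finitely many such neighbourhoods. For large $n$ we obtain $\|U_{n+1}-U_n\|_2\le C(\phi_n^\beta-\phi_{n+1}^\beta)$. Hence $\rho_n$ converges, and $R(\rho_n)$ has a limit $R_\infty$.

Suppose $\|R_\infty\|>1$, and let $\Pi$ be the spectral projector for the eigenvalues above $1$. For large $n$, $T_n$ preserves the cone $|\Pi v|\ge|v-\Pi v|$ and increases $|\Pi v|$ on it by at least a fixed factor greater than one. The invertible products $T_{n-1}\cdots T_0U_0$ are therefore unbounded. But their squared norms are $\prod_{k<n}(1+\omega_k^2V(\rho_k))\le e^{g_0}$. So $\|R_\infty\|\le1$, and (2.1) applies. □

For $N=2$ the determinant can replace the Kullback-Leibler divergence.

THEOREM 3.2. *Let $N=2$ and $\rho_0=I/2$, and let all steps satisfy (1.3). For all data, $g_n\exp(\Omega_ng_n)\le2$. In particular $g_n\le\Omega_n^{-1}\log(2\Omega_n)$ when $\Omega_n\ge2$.*

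PROOF. We may assume $g_n>0$. For $k<n$ let $T_k$ have eigenvalues $1+d_+\ge1\ge1-d_-$. Since $\operatorname{tr}((T_k-I)\rho_k)=0$, we have $\omega_k^2V(\rho_k)=d_+d_-$. By (2.1), $d_+\ge\omega_k(e^{g_k}-1)$. So $1+d_+\ge e^{\omega_kg_k}$, and (1.3) gives $d_-\le(g_k-g_{k+1})/g_k$. Thus

$$\det T_k\ge e^{\omega_kg_k}g_{k+1}/g_k .$$

Since $\det\rho_n\le\frac14=\det\rho_0$, we also have

$$\prod_{k<n}\det T_k\le\prod_{k<n}(1+\omega_k^2V(\rho_k))\le e^{g_0}.$$

Finally $g_0\le\log2$ by (2.1). □

## 4. Data for a qutrit, and the first iterations

From now on $N=3$, all matrices are real with indices $0,1,2$, the start is $I/3$, and $\omega_n=\omega$.

Fix a power of two $\lambda\le\frac12$ such that $h=\omega\lambda$ is below a sufficiently small absolute constant. Put

$$r=e^{h/50},\qquad B_*=\operatorname{diag}(1+h/100,\ 1-h/2).$$

We then choose, in this order, a small $\eta>0$, a large integer $k_0$, a large integer $L$, and a small power of two $\varepsilon$. We put $\delta=r^{-12L}$ and require $\varepsilon\le\delta$.

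Until Theorem 6.3, the constants $C$ and those in $O(\cdot)$ depend only on $h$, while $C_\eta$ may also depend on $\eta$. A quantity is $o(1)$ if the choices above make it arbitrarily small. All estimates are uniform in the free parameters and in the index $k_1$ introduced below.

### 4.1 Coordinates

Let $D=\operatorname{diag}(1,\sqrt\varepsilon,\sqrt\varepsilon)$. A state with $\rho_{00}>0$ can be written uniquely as

$$\rho=\tau^{-1}DYD,\qquad Y=uu^T+\begin{pmatrix}0&0\\0&\sigma\end{pmatrix},\qquad u=\begin{pmatrix}1\\ \xi\end{pmatrix},$$

where $\xi\in\mathbb R^2$, $\sigma\succeq0$ and $\tau=1+\varepsilon(|\xi|^2+\operatorname{tr}\sigma)$. It is pure when $\sigma=0$. The start is $\xi=0$, $\sigma=I/\varepsilon$.

The data consist of:

* the outcome $E_*=\operatorname{diag}(1,0,\frac14)$, with frequency $\lambda$;
* outcomes $D^{-1}FD^{-1}$ with frequencies $\lambda\varepsilon w$, for a list of pairs $(F,w)$ of total weight $W=\sum w\le2$;
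* the outcome $I$, with the remaining frequency.

Let $\kappa=1/\operatorname{tr}(E_*\rho)\in[1,\tau]$ and $S=\sum wF/\langle F,Y\rangle$. One step replaces $Y$ by a multiple of $QYQ^T$, where

$$Q=D^{-1}TD=I+h\big[\kappa E_*-(1+\varepsilon W)I+\tau\operatorname{diag}(\varepsilon,1,1)S\big]=\begin{pmatrix}Q_{00}&\varepsilon t^T\\ t&Q'\end{pmatrix}. \tag{4.1}$$

Define $\alpha,\zeta$ by $Qu=\alpha(1,\zeta)$, and put $B=(Q'-\varepsilon\zeta t^T)/\alpha$ and $\nu=\alpha^2+\varepsilon^2t^T\sigma t$. Since $Q(0,v)=\varepsilon(t^Tv)(1,\zeta)+(0,\alpha Bv)$, the next state is

$$\xi^+=\zeta+\frac{\varepsilon\alpha}{\nu}B\sigma t,\qquad \sigma^+=\frac{\alpha^2}{\nu}B\sigma B^T-(\xi^+-\zeta)(\xi^+-\zeta)^T\preceq B\sigma B^T. \tag{4.2}$$

In particular,

$$(\sigma_{11}^+)^{1/2}\le|B_{11}|\sigma_{11}^{1/2}+|B_{12}|\sigma_{22}^{1/2}. \tag{4.3}$$

### 4.2 The list of outcomes

The list begins with two outcomes of weight $w_0=101/200$,

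$$F_+=\begin{pmatrix}1&\gamma&0\\ \gamma&1&\mu\\0&\mu&50/303\end{pmatrix},\qquad F_-=\begin{pmatrix}1&-\gamma&0\\-\gamma&1&\mu\\0&\mu&100/303\end{pmatrix}.$$

The numbers $\gamma>0$ and $\mu$ are fixed below. We write $\theta=1-2\gamma^2$.

The other outcomes are called *rare*. Each has a *centre* $c\in\mathbb R^2$ and the form

$$F(c,A,z)=\begin{pmatrix}z+c^TAc&-c^TA\\-Ac&A\end{pmatrix},\qquad\langle F,Y\rangle=z+(\xi-c)^TA(\xi-c)+\operatorname{tr}A\sigma .$$

Let $x_k=k^{-3}$, $m_k=(x_k+x_{k+1})/2$ and $d_k=hx_{k+1}^3$. Let $w_k$ and $w_k'$ be the largest powers of two not exceeding $x_k^5$ and $\delta x_k^{10}$, respectively. Put

$$K=\begin{pmatrix}3&3\\3&9\end{pmatrix},\qquad K'(a)=\begin{pmatrix}3+a&-3\\-3&9\end{pmatrix}.$$

Fix $k_1\le\infty$. For each integer $k$ with $k_0\le k\le k_1$ we include:

* a *brake* $F((m_k,0),I,b_k^2x_k^4)$ of weight $w_k$;
* two *turns* $F(c_k,(K-B_*)/h,w_k')$ and $F(c_k',(K'(a_k)-B_*)/h,w_k')$, each of weight $w_k'$;
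* the mirror images of these three, obtained by negating the centres. They are also called brakes and turns.

With $J_k=[-x_{k+1}^3,x_{k+1}^3]$, the *free parameters* range over

$$a_k\in[-\tfrac12,\tfrac12],\quad b_k\in[\tfrac1{10},1],\quad c_k\in\{x_{k+1}\}\times J_k,\quad c_k'\in[x_{k+1}-1.1d_k,\,x_{k+1}-0.9d_k]\times J_k. \tag{4.4}$$

All the matrices $A$ satisfy $C^{-1}I\preceq A\preceq CI$. The total weight $W'$ of the rare outcomes tends to zero as $k_0\to\infty$.

The *force* $f(\xi)$ of a pair $(F,w)$ consists of the last two components of $wFu/u^TFu$. Because $|Fu|^2\le\|F\|u^TFu$, the derivatives in $\xi$ satisfy

$$\partial^j\big(wFu/u^TFu\big)=O\big(w(u^TFu)^{-(j+1)/2}\big),\qquad0\le j\le3. \tag{4.5}$$

We determine $\gamma$ and $\mu$ by the condition

$$\sum\partial_1f(0)=(1+\varepsilon W,\,0), \tag{4.6}$$

where the sum runs over the whole list. Together, $F_\pm$ contribute $2w_0(\theta,\mu)$. A rare outcome of index $k$ contributes $O(w/x_k^2)$, and the second component vanishes for a brake. Hence

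$$\theta=\tfrac{100}{101}+O(k_0^{-1}+\varepsilon),\qquad\mu=O(\delta).$$

Both depend continuously on the free parameters, and $F_\pm$ are positive definite.

### 4.3 The approach to a pure state

LEMMA 4.1. *There are $\Delta\in(0,\eta)$, depending only on $h$ and $\eta$, and an index $n_*$, independent of $k_1$ and the free parameters, at which*

$$\Delta\le\xi_1\le\eta,\qquad|\xi_2|\le\xi_1^3,\qquad\operatorname{tr}\sigma\le\eta\Delta^{10},\qquad\sigma_{11}\le C_\eta\delta^2 .$$

*Up to this index, $\tau\le4$ and $\operatorname{tr}Y\le C_\eta\operatorname{tr}\sigma$.*

PROOF. Write $s=\sigma_{22}$, and let $s_0$ be a large constant. Suppose $|\xi|\le1$, $\sigma_{11}\le s$ and $s_0\le s\le1/\varepsilon$, as at the start. Then $\tau\le4$ and $S=O(1/s)$. By (4.1),

$$B=\operatorname{diag}(\beta_1,\beta_2)+O(1/s),\qquad\beta_1=\frac{1-h}{1-h+h\kappa},\qquad\beta_2=\frac{1-h+h\kappa/4}{1-h+h\kappa},$$

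and $B_{12}=O(\delta/s)$. Put $\beta_*=1-3h/4$. We have $\beta_1+h/4\le\beta_2\le\beta_*$ and $\beta_2=\beta_*+O(\varepsilon s)$. By (4.2),

$$\xi^+=\operatorname{diag}(\beta_1,\beta_2)\xi+O(1/s),\qquad\sigma_{11}^+=\beta_1^2\sigma_{11}+O(1),\qquad s^+=\beta_2^2s+O(1).$$

So the suppositions persist until $s<s_0$, and $s$ decreases geometrically. The sum of $\varepsilon s+1/s$ over these steps is $O(1)$. Hence after $n$ steps, $s$ is within a constant factor of $\beta_*^{2n}/\varepsilon$. There is thus an index $n_\varepsilon$, depending only on $h$ and $\varepsilon$, at which $s_0\le s\le Cs_0$.

During these steps $|B_{11}|\le1-0.9h<\beta_*$. By (4.3), at index $n_\varepsilon$,

$$\sigma_{11}^{1/2}\le\varepsilon^{-1/2}(1-0.9h)^{n_\varepsilon}+O(\delta)=O(\delta)$$

when $\varepsilon$ is small enough.

Also $\langle F_-,Y\rangle\ge\langle F_+,Y\rangle$ for $s\ge s_0$. So $F_\pm$ together contribute a nonnegative amount to $t_1$, and they contribute nothing to $t_2$. In the relation $\xi^+=(t+Q'\xi)/\alpha+O(\varepsilon)$, the matrix $Q'/\alpha$ has diagonal entries in $[0,1-h/2]$ and off-diagonal entries $O(\delta)$. Therefore $\xi_1\ge-O(W'+\delta)$ and $\xi_2=O(W'+\delta)$. The state at index $n_\varepsilon$ is consequently as close as we wish to the compact set

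$$\xi=(x,0),\quad\sigma=\operatorname{diag}(0,s),\qquad0\le x\le1,\quad s_0\le s\le Cs_0. \tag{4.7}$$

As $k_0\to\infty$ and $\delta,\varepsilon\to0$, the map (4.2) converges uniformly on compact subsets of $\{\operatorname{tr}\sigma>0\}$. The limit map preserves the form of the states in (4.7). It gives $0<s^+\le r^{-48}s$ and

$$x^+=(1-h)x+hw_0\sum_\pm\frac{x\pm\gamma}{1\pm2\gamma x+x^2+(F_\pm)_{22}\,s}.$$

This expression increases with $x$, is positive at $x=0$ when $s>0$, and is less than $1$ at $x=1$. For $s=0$ we have the identity

$$w_0\sum_\pm\frac{x\pm\gamma}{1\pm2\gamma x+x^2}=2w_0x\,\frac{\theta+x^2}{1+2\theta x^2+x^4}. \tag{4.8}$$

In the limit $2w_0\theta=1$ and $2\theta^2>1$, so $x^+\le x-x^3/C+Cs$. Thus the limit orbits from (4.7) have $x>0$ after one step, and tend to zero uniformly.

Near $x=s=0$ the derivative of $x^+$ in $x$ is close to $1$, so $x^+\ge x/r$ there. After $n\ge1$ steps we therefore have $x\ge r^{-n}/C$ and $s\le Cr^{-48n}$. Choose $n'$ so large that $x\le\eta/2$ and $s\le\eta\Delta^{10}/2$ after $n'$ steps, where $2\Delta$ is the least value of $x$ at that time.

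Put $n_*=n_\varepsilon+n'$. The bound on $\sigma_{11}$ follows from (4.3), because $|B_{12}|\le C_\eta\delta$ in the last $n'$ steps. The other assertions follow by continuity. □

## 5. The iteration near the pure state

Call a state *admissible* if

$$0<\xi_1\le\eta,\qquad|\xi_2|\le2\xi_1^3,\qquad\operatorname{tr}\sigma\le\xi_1^{10},$$

and $\xi_1$ differs by at least $d_k/2$ from the first coordinate of the centre of each turn of each index $k$. One exception is allowed: $\xi$ may equal the centre of a turn of weight $w$, provided $\operatorname{tr}\sigma\le\eta w$. That turn is then *active*.

For $x_{k+1}<x\le x_k$ and $k_0\le k\le k_1$, put

$$\varphi(x)=\frac{w_k(x-m_k)}{b_k^2x_k^4+(x-m_k)^2},$$

and let $\varphi=0$ elsewhere. Then $\varphi(x)=O(x^3)$. Let $\chi=9799/10100\approx0.97$.

LEMMA 5.1. *At an admissible state with $\xi_1=x$,*

$$\xi_1^+=x-h\chi x^3+h\varphi(x)+o(1)x^3,\qquad\xi_2^+=(1-h/2)\xi_2+o(1)x^3. \tag{5.1}$$

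*If $\xi=c_k$ then $B=K+o(1)$, and if $\xi=c_k'$ then $B=K'(a_k)+o(1)$. If no turn is active then $B=B_*+o(1)$, with off-diagonal entries $O(\delta)$.*

PROOF. For a brake and for an inactive turn of index $j$ we have, respectively,

$$w/\langle F,Y\rangle=O(x_j),\qquad w/\langle F,Y\rangle=O(\delta x_j^4). \tag{5.2}$$

In both cases $\langle F,Y\rangle\ge x^6/C$. These bounds use only the value of $\xi_1$. An active turn contributes $(1+o(1))F$ to $S$. Brakes contribute nothing to $S_{12}$. The assertions about $B$ now follow from (4.1).

By (4.2), $\xi^+=\zeta+O(x^{10})$. We simplify $\zeta$ in three ways.

* An active turn has $Fu=(w,0,0)$. It adds only $O(x^{10})$ to $Qu$, so it may be dropped from $S$.
* Setting $\sigma=0$ then changes every denominator by a relative amount $O(x^4)$, and so changes $\zeta$ by $O(x^4)$.
* By (4.5) and (5.2), $\partial_2\zeta=(0,1-h/2)+o(1)$ on the segment from $(x,0)$ to $\xi$.

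It therefore suffices to treat $\xi=(x,0)$, $\sigma=0$.

By (4.8), the forces of $F_\pm$ add up to their linear part plus $(-\chi x^3,0)+o(1)x^3$. Now consider a mirror pair of index $j$. Its total force is odd in $x$.

If $x\le x_j/2$, then (4.5) shows that this force differs from its linear part by $O(wx^3/x_j^4)=O(x_jx^3)$.

If $x>x_j/2$, the linear part is $O(wx/x_j^2)=O(x_jx^3)$, and we bound the forces separately. An inactive turn has force $O(\delta x_j^7)$. A brake other than the one defining $\varphi(x)$ is at distance at least $x_j/(Cj)$, so its force is $O(jx_j^4)=O(jx_jx^3)$.

Since $\sum_{j\ge k_0}jx_j=o(1)$, condition (4.6) shows that the total force is

$$\bar f=\big((1+\varepsilon W)x-\chi x^3+\varphi(x),\ 0\big)+o(1)x^3 .$$

Here $\kappa=\tau=1+\varepsilon x^2$ and $(Su)_0=W-x\bar f_1+O(x^{10})$. So (4.1) gives $\alpha=1+O(\varepsilon x^2)$ and

$$\alpha\zeta=(1-h-h\varepsilon W)(x,0)+h\tau\bar f.$$

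This proves (5.1). □

To select the free parameters we define a *trial orbit*. It starts at the true iterate of index $n_*$, and its time $n$ is counted from there. It runs through stages $k=k_0,\dots,k_1$, where stage $k$ has $L_k=2^{k-k_0}L$ steps. Each step applies (4.2), followed by these corrections.

1. After each of the first $L_k-3$ steps of stage $k$, replace $\xi_1$ by $\max\{\xi_1,\,x_{k+1}+d_k/2\}$.
2. After step $L_k-2$, record $\xi$ as $\hat c_k$ and replace it by $c_k$. After step $L_k-1$, record $\xi$ as $\hat c_k'$ and replace it by $c_k'$.
3. Scale $\sigma$ down, if necessary, by the least amount that makes $\operatorname{tr}\sigma\le\Delta^{10}r^{-13n}$ at time $n$.

LEMMA 5.2. *All states of the trial orbit are admissible. The point $\hat c_k'$ lies in the range (4.4) of $c_k'$, and $|\hat c_{k,2}|\le\hat c_{k,1}^3$. If $b_k=\frac1{10}$ then $\hat c_{k,1}>x_{k+1}$. If $b_k=1$, or if correction 1 changes a state in stage $k$, then $\hat c_{k,1}<x_{k+1}$.*

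PROOF. We use induction and (5.1). If $|\xi_2|\le(1+o(1))\xi_1^3$, then $|\xi_2^+|\le(\xi_1^+)^3$. The corrections preserve the first of these inequalities.

Before the first turn, $\xi_1\ge\Delta r^{-n}$, so correction 3 gives $\operatorname{tr}\sigma\le\xi_1^{10}$. From the first turn on, the times in stage $k$ satisfy $n\ge\max\{L,L_k/2\}-2$. For large $L$, correction 3 then gives $\operatorname{tr}\sigma\le\eta w_k'\le\xi_1^{10}$.

Each application of (4.2) changes $\xi_1$ by $O(\xi_1^3)$. In stage $k$ it can increase $\xi_1$ only within $2x_k^2$ of $m_k$. Within $O(d_k)$ of $x_{k+1}$ we have $\varphi=o(1)x_k^3$, so there it decreases $\xi_1$ by $(\chi+o(1))d_k$. Hence $\hat c_k'$ lies in its range, and the orbit leaves each pair of turns behind by more than $d_k/2$ and does not return. Correction 1 keeps it away from the turns ahead. This proves admissibility.

If correction 1 acts once in stage $k$, it acts at every remaining opportunity in that stage. Then

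$$\hat c_{k,1}=x_{k+1}+(\tfrac12-\chi+o(1))d_k<x_{k+1}.$$

If $b_k=1$, then $\varphi\le x_k^3/2$ in stage $k$, and $\xi_1$ decreases by at least $0.4d_k$ per step. Correction 1 therefore acts within $O(k^9)<L_k-3$ steps.

If $b_k=\frac1{10}$, then $\varphi\ge2x_k^3$ on the interval $m_k+[x_k^2/10,\,x_k^2/5]$. Steps from this interval go to the right, and it is too long to be jumped. So $\hat c_{k,1}>m_k$. □

Let $P_k$ be the product of the matrices $B$ over the first $L_k-2$ steps of stage $k$, and $H_k$ the product over its last two steps. Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$.

By Lemma 5.1, the factors of $P_k$ preserve a cone of aperture $O(\delta)$ about $e_1$, and their inverses preserve such a cone about $e_2$. Let $v_k$ be the unit vector along $P_k^{-1}e_2$, so that $v_k=e_2+O(\delta)$. If $k_1$ is finite, put $v_{k_1+1}=e_2$. Since $K'(a)Ke_1=(3a,18)$,

$$\hat a_k:=\det\Big(\frac{H_kP_ke_1}{|P_ke_1|},\ v_{k+1}\Big)=3a_k+o(1). \tag{5.3}$$

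The equation $\hat a_k=0$ says that the direction expanded in stage $k$ is contracted in stage $k+1$.

LEMMA 5.3. *If all $\hat a_k$ vanish, correction 3 never changes a state.*

PROOF. Each factor of $P_k$ has norm at most $r$. The successive images of $v_k$ under these factors are preimages of $e_2$ under the remaining ones. They lie in the cone about $e_2$, so each step multiplies their length by at most $r^{-24}$.

For $v=y_1e_1+y_2v_k$ define $|v|_k=r^{8L_k}|y_1|+|y_2|$. After $j\le L_k$ steps of stage $k$, the image of $v$ has length at most

$$C\big(r^j|y_1|+r^{-24j}|y_2|\big)\le Cr^{-7j}|v|_k .$$

Write $H_kP_kv=y_1'e_1+y_2'v_{k+1}$. Since $\hat a_k=0$, only $y_2$ contributes to $y_1'$, and $|y_1'|\le Cr^{-24L_k}|y_2|$. As $L_{k+1}=2L_k$ and $L$ is large,

$$|H_kP_kv|_{k+1}\le Cr^{-7L_k}|v|_k\le r^{-13L_k/2}|v|_k .$$

So the image at time $n$ of an initial vector $v$ has length at most $Cr^{-13n/2}|v|_{k_0}$.

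Initially $\sigma\preceq2\operatorname{diag}(\sigma_{11},\sigma_{22})$. By Lemma 4.1 and $v_{k_0}=e_2+O(\delta)$, both $\sigma_{11}^{1/2}e_1$ and $\sigma_{22}^{1/2}e_2$ have $|\cdot|_{k_0}$-norm at most

$$C_\eta r^{8L}\delta+C\eta^{1/2}\Delta^5\le2C\eta^{1/2}\Delta^5 .$$

By (4.2), at time $n$ and before correction, $\operatorname{tr}\sigma\le C\eta\Delta^{10}r^{-13n}$. For small $\eta$ this is below the threshold. □

## 6. Failure of the algorithm for a qutrit

LEMMA 6.1. *For some choice of the free parameters, the trial orbit consists of true iterates of (1.2).*

PROOF. Give the product of the ranges (4.4) the product topology. It is compact and convex. Each state of the trial orbit depends continuously on the parameters, because the series defining $S$ converges uniformly at the states concerned, by Lemma 4.1 and (5.2).

Map $(a_k,b_k,c_k,c_k')$ to

$$(a_k-\hat a_k,\ \ b_k+\hat c_{k,1}-x_{k+1},\ \ \hat c_k,\ \ \hat c_k'),$$

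and project each entry onto its range. This is a continuous map of a compact convex subset of a locally convex space into itself. By the Schauder-Tychonoff theorem it has a fixed point.

At a fixed point, (5.3) and Lemma 5.2 exclude the endpoints for $a_k$ and $b_k$. Hence $\hat a_k=0$ and $\hat c_{k,1}=x_{k+1}$. By Lemma 5.2, $\hat c_k$ and $\hat c_k'$ then lie in their ranges, so they equal $c_k$ and $c_k'$. Correction 2 thus changes nothing. Lemmas 5.2 and 5.3 show the same for corrections 1 and 3. □

We fix such parameters.

LEMMA 6.2. *Every step from $\rho_0$ through all the stages satisfies (1.3).*

PROOF. By Lemma 2.1 we need $\sum p_i\psi_i\le\omega V$. The outcome $I$ contributes nothing. By (2.2), the contribution of another outcome, divided by $\omega V$, is at most

$$4h\kappa\Lambda\quad\text{for }E_*,\qquad\qquad4h\tau\Lambda\,w\|F\|/\langle F,Y\rangle\quad\text{for }(F,w). \tag{6.1}$$

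Before index $n_*$, Lemma 4.1 shows that $\langle F,Y\rangle$ is within a factor $C_\eta$ of $\operatorname{tr}Y$ for each rare outcome. These outcomes therefore add at most $C_\eta W'$ to $\|S\|$. It follows that $\|T-I\|$ and $\|Q-I\|$ are at most an absolute constant times $h$. The rare outcomes thus have $\Lambda\le C_\eta$, and their total in (6.1) is at most $C_\eta W'=o(1)$.

Moreover $\kappa\le4$, and $F_\pm$ have condition numbers bounded by an absolute constant. So $\Lambda\le2$ for $E_*$ and $F_\pm$. This remains true during the stages, where $Y$ is close to $\operatorname{diag}(1,0,0)$. By the choice of $h$, these three outcomes always contribute at most $\frac12$.

During the stages, a rare outcome $F(c,A,z)$ has $z\le\langle F,Y\rangle\le C$. So $\Lambda=O(\log j)$ for a brake of index $j$, and $\Lambda=O(\log(j/\delta))$ for a turn. By (5.2), the brakes and inactive turns contribute $o(1)$.

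There remains an active turn, of weight $w\le\delta x_k^{10}$. The step moves $\xi_1$ by at least $x_k^3/C$. It raises $\langle F,Y\rangle$ from at most $2w$ to at least $x_k^6/C$, so (2.3) applies and gives $p\psi\le C(\varepsilon wV)^{1/2}$. On the other hand, $\sqrt\varepsilon\,\xi_1=\rho_{01}/\rho_{00}$ and $\|\rho^+-\rho\|_2\le C\omega V^{1/2}$. Hence $\omega V^{1/2}\ge\sqrt\varepsilon\,x_k^3/C$, and

$$p\psi\le Cw^{1/2}x_k^{-3}\,\omega V=o(1)\,\omega V. \qquad\square$$

We next bound the error from below. Up to an additive constant,

$$\frac{l}{\lambda\varepsilon}=\frac{\log\kappa}{\varepsilon}+\sum w\log\frac{\tau}{\langle F,Y\rangle}.$$

At an admissible state the right side is at least $-o(1)$. At the state $\xi=0$, $\sigma=\operatorname{diag}(\frac1{100},0)$ it equals

$$0.01-1.01\log1.01+o(1)<-4.5\cdot10^{-5}.$$

So $g_n\ge4\cdot10^{-5}\lambda\varepsilon$ during the stages, and by Lemma 6.2 also before them. This bound does not depend on $k_1$.

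If $k_1$ is finite, every frequency is an integer multiple of $\lambda\varepsilon w_{k_1}'/200$. The data are then a sample of size at most $C_\omega k_1^{30}$, where $C_\omega$ depends only on $\omega$. The stages last at least $2^{k_1-k_0}$ steps.

If $k_1=\infty$, then $\xi\to0$ and $\sigma\to0$. At $\xi=0$, $\sigma=0$ the series for $S$ converges and the forces cancel in pairs. So $Qu=u$, and the limit is a fixed point. This completes the proof of the main result.

THEOREM 6.3. *For every $\omega\in(0,1]$ there are $c>0$ and $M_0$ such that algorithm (1.2), with $N=3$, $\rho_0=I/3$ and $\omega_n=\omega$, has the following properties.*

*(a) For every $M\ge M_0$ there is a sample of size at most $M$ for which (1.3) holds and*

$$l(\rho_n)-\min l\ge c\qquad\text{for all }n\le\exp(cM^{1/30}).$$

*(b) There are data with countably many outcomes for which (1.3) holds at every step, and $\rho_n$ converges to the fixed point $\rho_\infty=\operatorname{diag}(1,0,0)$. The error is at least $c$ at every iterate and at $\rho_\infty$.*

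*Over these ranges of $n$, backtracking from $\omega$ produces the same iterates.*

## 7. Applications to quantum tomography

### 7.1 Exact data

The examples do not depend on a misfit between model and data. Let $\rho^*$ solve (1.1). Its optimality condition is $R(\rho^*)\preceq I$. The operators $p_iE_i/\operatorname{tr}(E_i\rho^*)$, together with $I-R(\rho^*)$, are therefore positive semidefinite and sum to $I$. They form a measurement whose outcome probabilities in the state $\rho^*$ are exactly the $p_i$, and zero for the added outcome. The iteration is unchanged. In Theorem 6.3(b) it thus converges, on noise-free data, to a state that does not reproduce those data.

### 7.2 Monotone divergences and stopping rules

The proof of Lemma 4.4 in Eggermont [5] rests on an inequality of the form

$$d_n-d_{n+1}\ge c\,\omega_ng_n-C(g_n-g_{n+1}),$$

where $d_n\ge0$ is the divergence between a solution and the $n$-th iterate. For constant steps, summation gives $g_n=O(1/n)$. By Theorem 6.3(a), no choice of divergence gives this inequality for (1.2) with $N=3$ and with $c>0$, $C$ and a bound on $d_0$ independent of the sample.

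Theorem 6.3(b) also shows that a small step, a small gain in likelihood and a small value of $V$ do not certify a small error. The bound (2.1) does certify it.

### 7.3 Scope of the examples

Theorem 6.3 is a worst-case statement. Its constant $c$ is very small. The measurement operators depend on $\omega$ and are tuned exactly, and we do not bound the precision they require. The samples contain the uninformative outcome $I$ with large frequency, which is how the undiluted algorithm is covered.

We have not treated exact line search, measurements consisting only of rank-one operators, or random samples from a fixed measurement.

## References

[1] P.-A. ABSIL, R. MAHONY and B. ANDREWS. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim. 16:* 531-547 (2005).

[2] J. BOCHI. Genericity of zero Lyapunov exponents. *Ergodic Theory Dynam. Systems 22:* 1667-1696 (2002).

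[3] L. CHIZAT and F. BACH. On the global convergence of gradient descent for over-parameterized models using optimal transport. arXiv:1805.09545 (2018).

[4] S.S. DU, C. JIN, J.D. LEE, M.I. JORDAN, B. PÓCZOS and A. SINGH. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412 (2017).

[5] P.P.B. EGGERMONT. Multiplicative iterative algorithms for convex programming. Report AM-R8808, CWI, Amsterdam (1988).

[6] S. GLANCY, E. KNILL and M. GIRARD. Gradient-based stopping rules for maximum-likelihood quantum-state tomography. *New J. Phys. 14:* 095017 (2012).

[7] D.S. GONÇALVES, M.A. GOMES-RUGGIERO and C. LAVOR. Global convergence of diluted iterations in maximum-likelihood quantum tomography. *Quantum Inf. Comput. 14:* 966-980 (2014).

[8] Z. HRADIL, J. ŘEHÁČEK, J. FIURÁŠEK and M. JEŽEK. Maximum-likelihood methods in quantum mechanics. In *Quantum State Estimation*, 59-112. Berlin: Springer (2004).

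[9] C.-M. LIN, H.-C. CHENG and Y.-H. LI. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747 (2021).

[10] F. OBERENDER. On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography. arXiv:2508.14549 (2025).

[11] J. ŘEHÁČEK, Z. HRADIL, E. KNILL and A.I. LVOVSKY. Diluted maximum-likelihood algorithm for quantum tomography. *Phys. Rev. A 75:* 042108 (2007).

[12] Y. VARDI, L.A. SHEPP and L. KAUFMAN. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc. 80:* 8-20 (1985).

[13] R. ZHAO. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601 (2021).
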